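# GAP FUNCTIONS AND HAUSDORFF CONTINUITY FOR CONCAVE AND MONOTONE STRONG VECTOR QUASIEQUILIBRIUM PROBLEMS ON NONCOMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hung related the Hausdorff continuity of solution mappings of strong vector quasiequilibrium problems on a compact set to a growth hypothesis on a gap function. We show that the dependence on the parameter can take the place of compactness. We work in normed spaces, with concave problems of Minty type and convex monotone problems of Stampacchia type whose constraints satisfy a segment condition. A derivative of the objective with respect to the parameter, taken at one solution, defines a seminorm. If this seminorm is proper on the underlying set and a closedness condition holds, then lower semicontinuity, Hausdorff continuity, and the gap hypothesis combined with an approximability condition are equivalent. For bounded closed convex sets and solid cones, properness cannot be weakened. For monotone variational inequalities on bounded sets in Hilbert spaces, the exact condition is that the derivative have range of finite codimension. We also show that the compact theorem needs an additional feasibility condition, and we prove the corrected statement.

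*2020 Mathematics Subject Classification.* 90C31, 49J40, 49K40.

*Key words and phrases.* Quasiequilibrium problem, gap function, Hausdorff continuity, noncompact constraints, semi-Fredholm operator.

## 1. Introduction

A gap function measures how far a feasible point is from satisfying an equilibrium condition. In stability theory one asks whether a small gap forces a small distance to the solution set, uniformly in the parameter. This property is called the *key hypothesis*.

Zhao [13] and Kien [9] used it to prove Hausdorff lower semicontinuity of optimal sets, and Li and Chen [10] carried it over to vector variational inequalities. Zhong and Huang [14] studied its necessity for weak vector quasiequilibrium problems. Anh and Hung [3, Theorems 4.2 and 4.3] treated strong problems with continuous data on a compact set. They stated that the key hypothesis is equivalent both to Hausdorff lower semicontinuity and to Hausdorff continuity of the solution mapping. Anh, Duy and Hien [2] later considered variable cones. In economics, a parallel equivalence is due to Anderlini and Canning [1], and generic results for noncompact action spaces appear in [12].

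Compactness enters because approximate solutions must have cluster points. On the unit ball of a Hilbert space, even a constant solution mapping may violate the key hypothesis. The weak topology does not remove the difficulty. It only yields the hypothesis for weak neighborhoods, and even $\langle x,y-x\rangle$ is not jointly weakly continuous.

We show that, under convexity assumptions, lower semicontinuity itself makes approximate solutions converge in the directions on which the parameter acts. Compactness is then needed only in the remaining directions. The results are as follows.

1. A derivative $\Lambda$ of the objective with respect to the parameter defines a seminorm $q$. The derivative is taken at one solution, in parameter directions that leave the constraint and auxiliary multifunctions fixed. For the concave and monotone problems of Section 3, properness of $q$ replaces compactness (Theorem 4.1). No coercivity, reflexivity or weak compactness is assumed, and the cone may have empty interior.
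2. For every bounded closed convex set, every solid cone and every $\Lambda$ for which properness fails, the equivalence fails as well (Theorem 4.2).
3. For variational inequalities with uniformly continuous data on bounded sets, the condition is of semi-Fredholm type (Corollaries 1 and 2). It is automatic in finite dimensions.
4. The sufficiency statement in [3] is false without a feasibility condition (Example 4.1). Theorem 4.1 includes the corrected compact theorem.

The closest earlier ideas concern perturbations by *all* linear functionals. For convex minimization, their relation to well-posedness goes back to Asplund and Rockafellar [4]; see also [7], and [11] for well-posedness of variational inequalities. Kenderov [8] used lower semicontinuity of monotone mappings to obtain single-valuedness. Surjectivity of the parameter derivative is the ample parameterization condition of Dontchev and Rockafellar [6]. Our estimate builds on these ideas and on Minty's device of testing along a segment. It allows nonlinear and nonsurjective dependence on the parameter, nonunique solutions and vector values. To our knowledge, the resulting criterion and its exactness are new.

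Section 2 describes the problems. Section 3 introduces the gap functions and proves the basic estimate. Section 4 contains the main results, and Section 5 applies them to variational inequalities.

## 2. Preliminaries

Let $X,Y,Z$ be real Hausdorff topological vector spaces and $\Gamma$ a topological space. Let $A\subset X$ and $B\subset Y$ be nonempty, and let $C\ne Z$ be a closed convex cone in $Z$. The multifunctions $K:A\times\Gamma\rightrightarrows A$ and $T:A\times\Gamma\rightrightarrows B$ have nonempty values, and $f:A\times B\times A\times\Gamma\to Z$ satisfies $f(x,t,x,\gamma)=0$. The problems of [3] are the following.

**(QEP₁)** Find $x\in K(x,\gamma)$ with $f(x,t,y,\gamma)\in C$ for all $y\in K(x,\gamma)$ and $t\in T(y,\gamma)$.

**(QEP₂)** Find $x\in K(x,\gamma)$ for which some $t\in T(x,\gamma)$ satisfies $f(x,t,y,\gamma)\in C$ for all $y\in K(x,\gamma)$.

Their solution sets are $S_1(\gamma)$ and $S_2(\gamma)$. We put $E(\gamma)=\{x\in A:x\in K(x,\gamma)\}$ and fix a reference parameter $\gamma_0$.

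For $S:\Gamma\rightrightarrows X$, let $\operatorname{Liminf}S$ be the set of points each of whose neighborhoods meets $S(\gamma)$ for all $\gamma$ near $\gamma_0$. At $\gamma_0$, the mapping $S$ is called

- *lower semicontinuous* (lsc) if $S(\gamma_0)\subset\operatorname{Liminf}S$;
- *upper semicontinuous* (usc) if every open set containing $S(\gamma_0)$ contains $S(\gamma)$ for $\gamma$ near $\gamma_0$;
- *H-lsc*, respectively *H-usc*, if for each neighborhood $U$ of $0$ we have $S(\gamma_0)\subset S(\gamma)+U$, respectively $S(\gamma)\subset S(\gamma_0)+U$, for $\gamma$ near $\gamma_0$;
- *Hausdorff continuous* if it is H-lsc and H-usc;
- *closed* if $\gamma_\alpha\to\gamma_0$ and $S(\gamma_\alpha)\ni x_\alpha\to x$ imply $x\in S(\gamma_0)$.

**Lemma 2.1** (see [3, Lemma 2.1]). *At $\gamma_0$, usc implies H-usc and H-lsc implies lsc. Both converses hold if $S(\gamma_0)$ is compact.*

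We fix a continuous sublinear function $\sigma:Z\to[0,\infty)$ with $\sigma^{-1}(0)=C$. If $e\in\operatorname{int}C$, one may take
$$\sigma(z)=\min\{r\ge0:z+re\in C\}.\tag{1}$$
This is the positive part of the scalarization $\xi_e(-z)$ used in [3]. If $Z$ is normed, $\sigma=d(\cdot,C)$ is admissible for every $C$. Sublinearity gives
$$\sigma(z+c)\le\sigma(z)\qquad(z\in Z,\ c\in C).\tag{2}$$
When $Z$ is normed, we fix $\kappa>0$ with $\sigma\le\kappa\|\cdot\|$. Open balls are written $\mathbb B(x,r)$.

A map $\varphi$ is *$C$-convex* on a segment if $(1-\lambda)\varphi(a)+\lambda\varphi(b)-\varphi((1-\lambda)a+\lambda b)\in C$ for all $a,b$ in the segment and $\lambda\in[0,1]$. It is *$C$-concave* if $-\varphi$ is $C$-convex.

## 3. Gap functions for (QEP₁) and (QEP₂)

Define $p,h:A\times\Gamma\to[0,\infty]$ by
$$p(x,\gamma)=\sup_{y\in K(x,\gamma)}\ \sup_{t\in T(y,\gamma)}\sigma(f(x,t,y,\gamma)),\qquad h(x,\gamma)=\inf_{t\in T(x,\gamma)}\ \sup_{y\in K(x,\gamma)}\sigma(f(x,t,y,\gamma)).$$
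With the choice (1) and $x\in E(\gamma)$, these are the gap functions of [3], because $y=x$ contributes the value $0$.

From now on, $(S,g)$ stands for either $(S_1,p)$ or $(S_2,h)$. Clearly $g(x,\gamma)=0$ for $x\in S(\gamma)$.

**Definition 3.1.** A net $(x_\alpha,\gamma_\alpha)$ is *approximating* if $\gamma_\alpha\to\gamma_0$, $x_\alpha\in E(\gamma_\alpha)$ and $g(x_\alpha,\gamma_\alpha)\to0$.

In place of continuity of the data we use two conditions.

**(A₁)** (Closedness.) If $(x_\alpha,\gamma_\alpha)$ is approximating and $x_\alpha\to x\in A$, then $x\in S(\gamma_0)$.

**(A₂)** (Approximability.) Let $x\in S(\gamma_0)$, $\rho>0$, and let $U$ be a neighborhood of $0$. Then for all $\gamma$ near $\gamma_0$ there is $x'\in E(\gamma)\cap(x+U)$ with $g(x',\gamma)<\rho$.

**Lemma 3.2.** (i) *Let $f$ be continuous, and let $K$ be closed and lsc at each point of $A\times\{\gamma_0\}$. Then (A₁) holds for $(S_1,p)$ if $T$ is lsc at these points. It holds for $(S_2,h)$ if $T$ is usc with compact values there.*

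(ii) *Assume one of the following:*

- (a) *$f$ is continuous, and $K,T$ are continuous with compact values;*
- (b) *$X,Y,Z$ are normed, $\Gamma$ is metric, $f$ is uniformly continuous, $T$ is uniformly continuous for the Hausdorff distance, and $K$ is H-usc at each point of $A\times\{\gamma_0\}$.*

*Then (A₂) is equivalent to*
$$S(\gamma_0)\subset\operatorname{Liminf}E.\tag{3}$$

*Proof.* (i) We pass to subnets when needed. Closedness of $K$ gives $x\in E(\gamma_0)$.

For $S_1$, let $y\in K(x,\gamma_0)$ and $t\in T(y,\gamma_0)$. Choose $y_\alpha\in K(x_\alpha,\gamma_\alpha)$ tending to $y$, and then $t_\alpha\in T(y_\alpha,\gamma_\alpha)$ tending to $t$. Since $\sigma(f(x_\alpha,t_\alpha,y_\alpha,\gamma_\alpha))\le p(x_\alpha,\gamma_\alpha)\to0$, we get $f(x,t,y,\gamma_0)\in C$.

For $S_2$, first choose $t_\alpha\in T(x_\alpha,\gamma_\alpha)$ with $\sup_{y\in K(x_\alpha,\gamma_\alpha)}\sigma(f(x_\alpha,t_\alpha,y,\gamma_\alpha))\to0$. We may assume that $t_\alpha\to t\in T(x,\gamma_0)$. Then approximate each $y\in K(x,\gamma_0)$ as before.

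(ii) Clearly (A₂) implies (3). The converse follows once $g$ is upper semicontinuous at every $(x,\gamma_0)$. In case (a), Berge's maximum theorem [5], applied twice, shows that $g$ is continuous.

In case (b), let $(x',\gamma)\to(x,\gamma_0)$. Each $y'\in K(x',\gamma)$ is close to some $y\in K(x,\gamma_0)$, and each point of $T(y',\gamma)$ is then close to a point of $T(y,\gamma_0)$. Also, each point of $T(x,\gamma_0)$ is close to a point of $T(x',\gamma)$. All these distances tend to $0$ uniformly. Since $\sigma\circ f$ is uniformly continuous, $\limsup g(x',\gamma)\le g(x,\gamma_0)$ for both $g=p$ and $g=h$. ∎

Condition (3) is automatic when $K$ is lsc and independent of $x$, and also when $K$ is independent of $\gamma$.

We now describe the **normed setting**. Here $X,Z,P$ are normed spaces and $\Gamma=\Omega\times\Pi$, where $\Omega$ is a topological space and $\Pi\subset P$ is open. We write $\gamma=(\mu,\pi)$ and $\gamma_0=(\mu_0,\pi_0)$. The mappings $K$ and $T$, and hence $E$, may depend on $\mu$ but not on $\pi$. Either factor of $\Gamma$ may be a single point.

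Condition **(M)** means (M₁) for (QEP₁) and (M₂) for (QEP₂).

**(M₁)** For all $\gamma=(\mu,\pi)$ and $x,z\in E(\mu)$, the segment $[z,x]$ lies in $K(z,\mu)$. For $y\in[z,x]$ and $t\in T(y,\mu)$, the map $f(\cdot,t,y,\gamma)$ is $C$-concave on $[z,x]$. In this case $G$ denotes the identity $I$.

**(M₂)** There is a continuous map $G:A\to X$ with the following property. Let $\gamma=(\mu,\pi)$, $x,z\in E(\mu)$, $t\in T(z,\mu)$, $s\in T(x,\mu)$ and $u=Gx-Gz$. Then $[z,z+u]\subset K(z,\mu)$, the map $f(z,t,\cdot,\gamma)$ is $C$-convex on this segment, and
$$f(z,t,z+u,\gamma)+f(x,s,x-u,\gamma)\in-C.\tag{4}$$

Exchanging $x$ and $z$ shows that $x-u\in K(x,\mu)$, so (4) makes sense. For convex constraints independent of $x$ and $G=I$, the segment conditions hold and (4) is the usual monotonicity. The choice $G=I-m$ covers moving sets $K(x,\mu)=Q(\mu)+m(x)$ with $Q(\mu)$ convex.

The next condition concerns a point $x_0\in S(\gamma_0)$ and a bounded linear operator $\Lambda:P\to L(X,Z)$.

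**(D)** For every $\eta>0$ there are $r>0$, with $\mathbb B(\pi_0,r)\subset\Pi$, and a neighborhood $N$ of $\mu_0$ such that
$$\|f(z,t,y,\mu,\pi')-f(z,t,y,\mu,\pi)-(\Lambda(\pi'-\pi))(y-z)\|\le\eta\|\pi'-\pi\|\,\|y-z\|$$
for all $\mu\in N$, $t\in B$, $y,z\in A\cap\mathbb B(x_0,r)$ and $\pi,\pi'\in\mathbb B(\pi_0,r)$.

For a variational inequality, $\Lambda$ is the derivative of the operator with respect to $\pi$ at $(x_0,\gamma_0)$. We associate with $\Lambda$ the function
$$q(u)=\sup_{\|v\|\le1}\sigma((\Lambda v)u),\qquad u\in X.$$
It is sublinear and even, and $q\le\kappa\|\Lambda\|\,\|\cdot\|$. Thus $q$ is a continuous seminorm.

**Lemma 3.3.** *Assume (M) and (D), and let $r,N$ correspond to $\eta>0$. Let $\mu\in N$, $\delta>0$, $\|v\|\le1$, and $\pi,\pi+\delta v\in\mathbb B(\pi_0,r)$. Then, for all $z\in S(\mu,\pi+\delta v)\cap\mathbb B(x_0,r)$ and all $x\in E(\mu)$,*
$$\sigma\big((\Lambda v)(Gx-Gz)\big)\le\frac{g(x,\mu,\pi)}{\delta}+\kappa\eta\|Gx-Gz\|.\tag{5}$$

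*Proof.* Put $\gamma=(\mu,\pi)$, $\gamma'=(\mu,\pi+\delta v)$ and $u=Gx-Gz$. For $0<\lambda<1$, the point $y=z+\lambda u$ lies in $K(z,\mu)$. We claim that some $t\in B$ satisfies
$$f(z,t,y,\gamma')\in C,\qquad \sigma(-f(z,t,y,\gamma))\le\frac{\lambda}{1-\lambda}\,g(x,\gamma).\tag{6}$$

Under (M₁), take any $t\in T(y,\mu)$. The first relation holds because $z\in S_1(\gamma')$. Concavity and $f(y,t,y,\gamma)=0$ give
$$-(1-\lambda)f(z,t,y,\gamma)\in\lambda f(x,t,y,\gamma)+C.$$
Since also $y\in K(x,\mu)$, the second relation follows from (2) and the definition of $p$.

Under (M₂), take $t\in T(z,\mu)$ for which $z$ solves (QEP₂) at $\gamma'$. This gives the first relation. For every $s\in T(x,\mu)$, convexity and (4) give
$$-f(z,t,y,\gamma)\in-\lambda f(z,t,z+u,\gamma)+C\subset\lambda f(x,s,x-u,\gamma)+C.$$
Apply (2), use $x-u\in K(x,\mu)$, and take the infimum over $s$. We obtain $\sigma(-f(z,t,y,\gamma))\le\lambda h(x,\gamma)$, which proves (6).

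By (2) and (6),
$$\sigma\big(f(z,t,y,\gamma')-f(z,t,y,\gamma)\big)\le\frac{\lambda}{1-\lambda}\,g(x,\gamma).$$
For small $\lambda$ we have $y\in\mathbb B(x_0,r)$, so (D) yields
$$\lambda\delta\,\sigma((\Lambda v)u)\le\frac{\lambda}{1-\lambda}\,g(x,\gamma)+\kappa\eta\delta\lambda\|u\|.$$
Divide by $\lambda\delta$ and let $\lambda\downarrow0$. ∎

Although (D) is local, the point $x$ in (5) may be arbitrarily far from $x_0$. This leads to a global estimate.

**Theorem 3.4.** *Assume (M), (D) and $x_0\in\operatorname{Liminf}S$. For every $\varepsilon>0$ there are $\delta>0$ and a neighborhood $V$ of $\gamma_0$ such that*
$$q(Gx-Gx_0)\le\frac{g(x,\gamma)}{\delta}+\varepsilon\,(1+\|Gx-Gx_0\|)\qquad(\gamma\in V,\ x\in E(\gamma)).\tag{7}$$

*Proof.* Choose $\eta\in(0,1]$ with $\kappa(1+\|\Lambda\|)\eta\le\varepsilon$, and take $r,N$ from (D). Decrease $r$ so that $\|Gz-Gx_0\|\le\eta$ on $A\cap\mathbb B(x_0,r)$. Since $x_0\in\operatorname{Liminf}S$, there are $\delta\in(0,r/2)$ and a neighborhood $N'\subset N$ of $\mu_0$ such that $S(\gamma')$ meets $\mathbb B(x_0,r)$ for all $\gamma'\in N'\times\mathbb B(\pi_0,2\delta)$. Put $V=N'\times\mathbb B(\pi_0,\delta)$.

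Let $\gamma=(\mu,\pi)\in V$, $x\in E(\mu)$ and $w=Gx-Gx_0$. Given $\|v\|\le1$, choose $z\in S(\mu,\pi+\delta v)\cap\mathbb B(x_0,r)$. Then $\|w-(Gx-Gz)\|\le\eta$, and (5) gives
$$\sigma((\Lambda v)w)\le\frac{g(x,\gamma)}\delta+\kappa\eta(\|w\|+\eta)+\kappa\|\Lambda\|\eta\le\frac{g(x,\gamma)}\delta+\varepsilon(1+\|w\|).$$
Take the supremum over $v$. ∎

## 4. Hausdorff continuity of solution mappings

For $g=p$ and $g=h$, the key hypotheses of [3] read as follows.

**$(H_g(\gamma_0))$** For every open neighborhood $U$ of $0$ in $X$, there are $\rho>0$ and a neighborhood $V$ of $\gamma_0$ such that $g(x,\gamma)\ge\rho$ whenever $\gamma\in V$ and $x\in E(\gamma)\setminus(S(\gamma)+U)$.

This hypothesis alone does not imply lower semicontinuity, even under all the assumptions of [3, Theorem 4.2].

**Example 4.1.** Let $A=\Gamma=[0,1]$, $C=\mathbb R_+$, $T\equiv\{-1\}$, $K(x,\gamma)=[0,(1-\gamma)x]$ and $f(x,t,y,\gamma)=t(y-x)$. The data are continuous, and $K,T$ have compact values. Here $S_1=S_2=E$, so both key hypotheses hold vacuously at every parameter. However, $E(0)=[0,1]$ and $E(\gamma)=\{0\}$ for $\gamma>0$. Neither solution mapping is lsc at $0$, and (3) fails.

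In the normed setting, our substitute for compactness is the following properness condition.

**(P)** Every sequence $(x_n)$ in $A$ with
$$\frac{q(Gx_n-Gx_0)}{1+\|Gx_n-Gx_0\|}\to0$$
has a subsequence converging in $A$.

Consider the two extreme cases with $G=I$. If $\Lambda=0$, then (P) says that $A$ is compact. If $q$ is an equivalent norm, then (P) holds for every $A$, bounded or not.

**Theorem 4.1.** *Assume (A₁) and one of the following:*

- (I) *$A$ is compact;*
- (II) *in the normed setting, (M) holds, and (D) and (P) hold at some $x_0\in S(\gamma_0)$.*

*Then the following are equivalent:*

- (a) *$S$ is lsc at $\gamma_0$;*
- (b) *$S$ is H-lsc at $\gamma_0$;*
- (c) *$S(\gamma_0)$ is compact, and $S$ is usc and Hausdorff continuous at $\gamma_0$;*
- (d) *$(H_g(\gamma_0))$ and (A₂) hold.*

*Proof.* The implications (c)⇒(b)⇒(a) follow from the definitions and Lemma 2.1.

(d)⇒(a). Let $x\in S(\gamma_0)$ and let $U$ be a neighborhood of $0$. Choose an open neighborhood $U'$ of $0$ with $U'-U'\subset U$, and let $\rho$ correspond to $U'$ in $(H_g(\gamma_0))$. For $\gamma$ near $\gamma_0$, (A₂) gives $x'\in E(\gamma)\cap(x+U')$ with $g(x',\gamma)<\rho$. Then $x'\in S(\gamma)+U'$, so $S(\gamma)$ meets $x+U$.

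Now assume (a). We first prove:

$(*)$ *Every approximating net has a subnet along which $x_\alpha$ converges to a point of $S(\gamma_0)$.*

By (A₁), it suffices to find a cluster point in $A$. This is immediate in case (I). In case (II), consider the continuous function
$$\theta(x)=\frac{q(Gx-Gx_0)}{1+\|Gx-Gx_0\|},\qquad x\in A.$$
By (a), $x_0\in\operatorname{Liminf}S$. Theorem 3.4 then gives $\limsup\theta(x_\alpha)\le\varepsilon$ for every $\varepsilon>0$, so $\theta(x_\alpha)\to0$.

The set $A_0=\theta^{-1}(0)$ contains $x_0$ and is compact by (P). Moreover, $d(x_\alpha,A_0)\to0$. Otherwise there would be a sequence in $A$, bounded away from $A_0$, along which $\theta$ tends to $0$. By (P) it would have a cluster point in $A_0$, which is impossible. Hence $(x_\alpha)$ has a cluster point in the compact set $A_0$, and $(*)$ follows.

(a)⇒(c). Every net in $S(\gamma_0)$, paired with the constant parameter $\gamma_0$, is approximating. So $S(\gamma_0)$ is compact by $(*)$. If $S$ were not usc, there would be an open set $O\supset S(\gamma_0)$ and points $x_\alpha\in S(\gamma_\alpha)\setminus O$ with $\gamma_\alpha\to\gamma_0$. This contradicts $(*)$. Lemma 2.1 now gives Hausdorff continuity.

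(a)⇒(d). Condition (A₂) holds because $g$ vanishes at solutions. Suppose that $(H_g(\gamma_0))$ fails for some $U$. Then there is an approximating net with $x_\alpha\notin S(\gamma_\alpha)+U$. By $(*)$, we may assume that $x_\alpha\to\bar x\in S(\gamma_0)$. Choose $U'$ as above. Eventually $x_\alpha\in\bar x+U'$ and, by (a), $S(\gamma_\alpha)$ meets $\bar x+U'$. Thus $x_\alpha\in S(\gamma_\alpha)+U$, a contradiction. ∎

**Remark 1.** Under the assumptions of [3, Theorem 4.2], Lemma 3.2 and case (I) show that H-lsc and Hausdorff continuity at $\gamma_0$ are each equivalent to $(H_g(\gamma_0))$ together with (3). This corrects Theorems 4.2 and 4.3 of [3]. The deductions from $(*)$ follow the familiar argument of [1, 3, 14]. The new step is that, in case (II), lower semicontinuity implies $(*)$.

The next result shows that (P) is exact for each choice of the set, the point and the derivative.

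**Theorem 4.2.** *Let $X,Z,P$ be normed, let $e\in\operatorname{int}C$, and let $\sigma$ be given by (1). Let $A\subset X$ be bounded, closed and convex, let $x_0\in A$, and let $\Lambda:P\to L(X,Z)$ be bounded and linear. Suppose that (P) fails for $G=I$.*

*Take $\Gamma=\mathbb B(0,1)\subset P$, $\gamma_0=0$, $K\equiv A$, and $T$ a constant singleton. Then there is a convex Lipschitz function $\varphi:X\to\mathbb R$ such that, for*
$$f(x,t,y,\pi)=(\varphi(y)-\varphi(x))e+(\Lambda\pi)(y-x),$$
*the following hold:*

- (i) *(A₁), (A₂), (D), (M₁), and (M₂) with $G=I$ are satisfied;*
- (ii) *$S_1=S_2$ is constant, and its value is a compact set containing $x_0$;*
- (iii) *both $(H_p(0))$ and $(H_h(0))$ fail.*

*Proof.* Since $A$ is bounded and closed, there is a sequence $(x_n)_{n\ge1}$ in $A$ with $q(x_n-x_0)\to0$ and with no convergent subsequence. The closed span $X_0$ of the vectors $x_n-x_0$ is separable, so some sequence $(\ell_i)$ in $X^*$ separates its points. After a diagonal extraction, $\ell_i(x_n-x_0)\to a_i$ for every $i$. Put
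$$A_k=\overline{\operatorname{conv}}\big(\{x_0\}\cup\{x_n:n\ge k\}\big)\subset A,\qquad\Sigma=\bigcap_{k\ge1}A_k.$$

Let $x\in\Sigma$. For each $j$, the vector $(\ell_i(x-x_0))_{i\le j}$ lies on the segment from $0$ to $(a_i)_{i\le j}$. Hence the whole sequence $(\ell_i(x-x_0))_i$ is a multiple of $(a_i)_i$. The map $u\mapsto(\ell_i(u))_i$ is injective on $X_0$, so $\Sigma-x_0$ lies in a subspace of dimension at most one. Being closed and bounded, $\Sigma$ is compact. As $(x_n)$ has no convergent subsequence,
$$\liminf_n d(x_n,\Sigma)>0.\tag{8}$$
Also, $q(x-x_0)\le\sup_{n\ge k}q(x_n-x_0)$ on $A_k$. Therefore $q(x-x_0)=0$ on $\Sigma$.

Define
$$\varphi(x)=2q(x-x_0)+\sum_{k\ge1}2^{-k}d(x,A_k).$$
This function is nonnegative, convex and Lipschitz, and its zero set is $\Sigma$. Since $x_n\in A_k$ for $k\le n$,
$$\varphi(x_n)\le2q(x_n-x_0)+2^{-n}\operatorname{diam}A\to0.\tag{9}$$

The two problems coincide. By (1), for $\|\pi\|<1$ and $u\in X$,
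$$(\Lambda\pi)u+q(u)e\in C.\tag{10}$$
If $x\in\Sigma$ and $y\in A$, then $q(y-x)=q(y-x_0)\le\varphi(y)$. So (10) gives $f(x,t,y,\pi)\in C$, and $x$ is a solution.

Conversely, let $x$ be a solution. Add the relation $f(x,t,x_0,\pi)\in C$ to (10) with $u=x-x_0$. This gives $(q(x-x_0)-\varphi(x))e\in C$. Since $C\ne Z$, we have $-e\notin C$, and therefore
$$\varphi(x)\le q(x-x_0)\le\varphi(x)/2.$$
Thus $x\in\Sigma$, which proves (ii).

We have $p(x,0)=h(x,0)=\varphi(x)$ on $A$, so (8) and (9) prove (iii).

Finally, (A₁) follows from Lemma 3.2, and (A₂) from (ii). Condition (D) holds with zero remainder. Conditions (M₁) and (M₂) follow from the convexity of $A$ and $\varphi$ and the identity $f(x,t,y,\pi)+f(y,t,x,\pi)=0$. ∎

The next two examples show that (M) cannot be omitted, even if $\Lambda$ is an isomorphism. In both, $Z=\mathbb R$, $C=\mathbb R_+$, $\sigma(z)=\max\{-z,0\}$, $\Gamma=P=X$, and $T$ is a constant singleton. We write $B_2$ for the closed unit ball of $\ell^2$ and $J$ for the diagonal operator $Je_n=e_n/n$. Conditions (A₁), (D) and (P) hold with $x_0=0$, $\gamma_0=0$, $G=I$ and $q=\|\cdot\|$.

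**Example 4.2** (the segment condition). Let $X=\mathbb R\times\ell^2$, $A=[0,1]\times B_2$ and $K(a,w)=\{a\}\times B_2$. Put
$$F((a,w),\pi)=(0,aw+Jw)+\pi,\qquad f(x,t,y,\pi)=\langle F(y,\pi),y-x\rangle.$$
Then $f$ is affine in $x$, and $S_1(0)=[0,1]\times\{0\}$.

For $\pi=(\pi_1,\pi_2)$ with $0<\|\pi\|\le1$ and $a\in[0,1]$, put $a'=\max\{a,\|\pi\|^{1/2}\}$ and $w'=-(a'I+J)^{-1}\pi_2$. Then $\|w'\|\le\|\pi\|^{1/2}$ and $(a',w')\in S_1(\pi)$. Hence $S_1$ is H-lsc at $0$. But $(0,e_n)$ is at distance $1$ from $S_1(0)$, while $p((0,e_n),0)=1/(4n)$. So $(H_p(0))$ fails.

**Example 4.3** (monotonicity). Let $X=\ell^2$ and $K\equiv A=B_2$. Put
$$F(x,\pi)=(1-\|x\|)x+Jx+\pi,\qquad f(x,t,y,\pi)=\langle F(x,\pi),y-x\rangle.$$
Testing with $y=0$ shows that $S_2(0)=\{0\}$. Since $D_xF(0,0)=I+J$ is invertible, the inverse function theorem gives zeros of $F(\cdot,\pi)$ that tend to $0$ with $\pi$. Hence $S_2$ is H-lsc at $0$. But $h(e_n,0)=2/n$, so $(H_h(0))$ fails.

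When $q$ is an equivalent norm, Lemma 3.3 also gives a rate in the key hypothesis. For convex minimization under linear perturbations, estimates of this kind belong to the duality theory originating in [4].

**Theorem 4.3.** *Assume (M) with $G=I$, (D), $x_0\in\operatorname{Liminf}S$, and $q\ge c\|\cdot\|$ for some $c>0$. Suppose that there are $L>0$, $\beta\in(0,1]$ and a neighborhood $W$ of $\gamma_0$ such that*
$$d(z,S(\mu,\pi'))\le L\|\pi'-\pi\|^\beta\qquad\big((\mu,\pi),(\mu,\pi')\in W,\ z\in S(\mu,\pi)\big).$$
*Then there is $L'>0$ such that, for all $\gamma$ near $\gamma_0$ and all $x\in E(\gamma)$,*
$$d(x,S(\gamma))\le L'\max\{g(x,\gamma),\,g(x,\gamma)^{\beta/(1+\beta)}\}.$$

*Proof.* Take $\eta=c/(2\kappa)$, and take $r,N$ from (D) with $N\times\mathbb B(\pi_0,r)\subset W$. Fix $\delta_0\in(0,r/2)$ with $2L\delta_0^\beta<r/2$. For $\gamma=(\mu,\pi)$ near $\gamma_0$, we have $\gamma\in N\times\mathbb B(\pi_0,r/2)$, and there is $z_0\in S(\gamma)\cap\mathbb B(x_0,r/2)$.

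Given $0<\delta\le\delta_0$ and $\|v\|\le1$, choose $z\in S(\mu,\pi+\delta v)$ with $\|z-z_0\|\le2L\delta^\beta$. By (5),
$$\sigma((\Lambda v)(x-z_0))\le\frac{g(x,\gamma)}\delta+\frac c2\|x-z_0\|+L_1\delta^\beta,\qquad L_1=2\kappa L(\eta+\|\Lambda\|).$$
The supremum over $v$ gives $\frac c2\|x-z_0\|\le g(x,\gamma)/\delta+L_1\delta^\beta$. If $g(x,\gamma)>0$, take $\delta=\min\{\delta_0,g(x,\gamma)^{1/(1+\beta)}\}$. Otherwise let $\delta\downarrow0$. ∎

The exponent $\beta/(1+\beta)$ cannot be increased. For $f=|y|^{1+1/\beta}-|x|^{1+1/\beta}+\pi(y-x)$ on $[-1,1]$, the solution is a $\beta$-Hölder function of $\pi$, while $S(0)=\{0\}$ and $g(x,0)=|x|^{1+1/\beta}$.

## 5. Applications

We remain in the normed setting, with $X$ a Banach space, $\Omega$ a metric space, and $A$ closed and bounded. Let
$$K(x,\mu)=Q(\mu)+m(x)\subset A,$$
where $m:A\to X$ is continuous, and $Q$ has nonempty closed convex values and is continuous for the Hausdorff distance. Let $F:A\times\Gamma\to L(X,Z)$ be bounded and uniformly continuous. Consider the following problems of Minty and Stampacchia type.

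**(MQVI)** Find $x\in K(x,\mu)$ with $F(y,\gamma)(y-x)\in C$ for all $y\in K(x,\mu)$.

**(SQVI)** Find $x\in K(x,\mu)$ with $F(x,\gamma)(y-x)\in C$ for all $y\in K(x,\mu)$.

They are instances of (QEP₁) and (QEP₂) with $T$ a constant singleton. Denote their solution mappings by $\Phi$ and $\Psi$.

Let $x_0$ solve the problem in question at $\gamma_0$. Assume that the Fréchet derivative $D_\pi F$ exists near $(x_0,\gamma_0)$ and is continuous at that point, and put $\Lambda=D_\pi F(x_0,\gamma_0)$. We use the following condition of semi-Fredholm type.

**(SF)** There are $c>0$ and a closed subspace $X_1\subset X$ of finite codimension such that $q(u)\ge c\|u\|$ for all $u\in X_1$.

**Lemma 5.1.** (i) *Under (SF), every bounded sequence $(u_n)$ with $q(u_n)\to0$ has a convergent subsequence.*

(ii) *If $Z=\mathbb R$, $C=\mathbb R_+$, $P$ is a Banach space, and $\Lambda(P)$ has finite codimension in $X^*$, then (SF) holds.*

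*Proof.* (i) Write $u_n=a_n+b_n$, with $a_n\in X_1$ and $b_n$ in a fixed finite-dimensional complement. Along a subsequence, $(b_n)$ converges. Then
$$c\|a_n-a_k\|\le q(u_n)+q(u_k)+q(b_n-b_k)\to0,$$
so $(a_n)$ converges too.

(ii) Here $q(u)=\sigma(-1)\sup_{\|v\|\le1}|(\Lambda v)u|$. Choose $\ell_1,\dots,\ell_k\in X^*$ such that $(v,a)\mapsto\Lambda v+\sum a_i\ell_i$ maps $P\times\mathbb R^k$ onto $X^*$. By the open mapping theorem, there is $b>0$ such that every functional of norm at most one has a preimage with $\|v\|\le b$. Hence $\|u\|\le b\,q(u)/\sigma(-1)$ on $X_1=\bigcap_i\ker\ell_i$. ∎

**Corollary 1.** *In the setting of this section, assume (SF).*

(i) *If $m=0$, then lower semicontinuity, Hausdorff lower semicontinuity and Hausdorff continuity of $\Phi$ at $\gamma_0$ are each equivalent to $(H_p(\gamma_0))$.*

(ii) *Suppose either that $m=0$, or that $Q$ is constant and $m$ is a contraction or has relatively compact range. Put $G=I-m$ and assume that*
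$$(F(x,\gamma)-F(z,\gamma))(Gx-Gz)\in C\qquad(\gamma\in\Gamma,\ x,z\in E(\gamma)).$$
*Then the same three properties of $\Psi$ are each equivalent to $(H_h(\gamma_0))$.*

*Proof.* In both problems $f$ is uniformly continuous, and $K$ is Hausdorff continuous with closed values. Either $E=Q$ or $E$ is constant, so (3) holds. Lemma 3.2 gives (A₁) and (A₂). The mean value inequality in $\pi$ gives (D).

In (i), $f$ is affine in $x$ and $Q(\mu)$ is convex, so (M₁) holds. In (ii), $f$ is affine in $y$, and (4) is the assumed monotonicity. Moreover, for $x,z\in E(\mu)$ and $\lambda\in[0,1]$,
$$z+\lambda(Gx-Gz)=m(z)+(1-\lambda)Gz+\lambda Gx\in K(z,\mu).$$
Thus (M₂) holds.

Let $(x_n)$ be as in (P). The map $m$ is bounded, because $Q(\mu_0)+m(A)\subset A$. Hence $(Gx_n)$ is bounded, and by Lemma 5.1 it has a convergent subsequence. If $m$ is a contraction, the corresponding subsequence of $(x_n)$ is Cauchy. If $m$ has relatively compact range, then $x_n=Gx_n+m(x_n)$ has a convergent subsequence. Since $A$ is closed, (P) follows, and Theorem 4.1 applies. ∎

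Part (i) needs no monotonicity of $F$. In Hilbert spaces, the condition on $\Lambda$ is exact even among affine problems.

**Corollary 2.** *Let $X,P$ be Hilbert spaces, $Z=\mathbb R$, $C=\mathbb R_+$, $\sigma(z)=\max\{-z,0\}$ and $\Lambda\in L(P,X)$. The following are equivalent:*

- (a) *$\Lambda(P)$ has finite codimension in $X$;*
- (b) *for every problem of this section with $m=0$, monotone operators $F(\cdot,\gamma)$ and $D_\pi F(x_0,\gamma_0)=\Lambda$, Hausdorff continuity of $\Psi$ at $\gamma_0$ is equivalent to $(H_h(\gamma_0))$.*

*The same holds with $(\Phi,p)$ in place of $(\Psi,h)$.*

*Proof.* Lemma 5.1 and Corollary 1 show that (a) implies (b).

Suppose that (a) fails. Put $R_0=(\Lambda\Lambda^*)^{1/2}$ and $H=\ker R_0$. The polar decomposition gives $\Lambda=R_0W$, with $\|W\|\le1$ and $W(P)\subset H^\perp$. If $R_0$ is bounded below on $H^\perp$, then $\Lambda(P)\supset R_0^2(X)=H^\perp$. Hence either $R_0$ is not bounded below on $H^\perp$, or $\dim H=\infty$.

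Choose a bounded positive self-adjoint operator $R_1$ that vanishes on $H^\perp$ and is injective on $H$. If $\dim H=\infty$, choose it with eigenvalues $1/n$ on an orthonormal sequence in $H$. Then $R=R_0+R_1$ is positive and injective, and $RW=\Lambda$. In either case there are unit vectors $x_n$ with $Rx_n\to0$.

Let $Q\equiv A$ be the closed unit ball, $\Gamma=\mathbb B(0,1)\subset P$, $\gamma_0=0$, and
$$F(x,\pi)=Rx+\Lambda\pi=R(x+W\pi).$$
The point $-W\pi$ solves both problems. To see that it is the only solution $x$, test (SQVI) with $y=-W\pi$ and (MQVI) with $y=(x-W\pi)/2$. Each test gives $\langle R(x+W\pi),x+W\pi\rangle\le0$, so $x=-W\pi$.

Thus $\Phi(\pi)=\Psi(\pi)=\{-W\pi\}$ is Hausdorff continuous. On the other hand, $p(x_n,0)\le h(x_n,0)\le2\|Rx_n\|\to0$, while $x_n$ is at distance $1$ from the solution $0$. Both key hypotheses fail. ∎

We close with a vector problem for which neither compactness nor an interior point of the cone is available.

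**Example 5.1.** Let $X=P=L^2(0,1)$, $Z=L^1(0,1)$, $C=\{z:z\ge0\text{ a.e.}\}$ and $\sigma=d(\cdot,C)$. Let $Q\equiv A=\{x:0\le x\le1\text{ a.e.}\}$ and $m=0$, and let $\Gamma\subset P$ be bounded and open. For a nondecreasing Lipschitz function $a:[0,1]\to\mathbb R$, put
$$F(x,\pi)u=(a\circ x-\pi)u,$$
with pointwise multiplication. Then $(\Lambda v)u=-vu$ and $q(u)=\|u\|_2$, and the monotonicity condition holds pointwise. Both parts of Corollary 1 therefore apply at any solution, although $A$ is not norm compact and $\operatorname{int}C=\emptyset$.
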